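# The Price of Miscalibration: Minimax Rates for Prediction-Powered Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a smooth, $\gamma$-strongly convex risk with condition number $\kappa$, given $n$ labeled samples and $N\ge n$ samples that carry only predictions. The PPI-SVRG method of Ao et al. (2026) converges linearly to an error floor, provided its auxiliary loss is exactly calibrated. We remove both the calibration hypothesis and the floor, and we determine the minimax excess risk. For smooth convex auxiliary losses it is, up to universal constants,

$$\min\Big\{\Delta,\ \ \Delta e^{-\Theta(n/\kappa)}+\frac{\sigma^2}{\gamma n}+\frac{\tau^2}{\gamma N}+\min\Big(\frac{\tau^2}{\gamma n},\frac{\kappa^2b^2}{\gamma n^2}\Big)\Big\}.$$

Here $\Delta$ is the initial gap, and $\sigma$, $\tau$, $b$ measure the residual, the size and the bias of the predicted gradient at the optimum. The last term is new. Prediction-powered gradients cancel the bias in expectation, yet in the worst case every estimator pays for it until $n$ is of order $\kappa^2$. A one-pass method attains the rate by slightly damping the bias correction. We also obtain the minimax rate without strong convexity.

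**Keywords:** Prediction-Powered Inference, Stochastic Convex Optimization, Minimax Rates, Control Variates, Semi-supervised Learning

## 1 Introduction

When labels are costly, a pre-trained model can supply substitutes for them. Prediction-Powered Inference (PPI) (Angelopoulos et al., 2023a) averages an auxiliary loss over many predictions, then uses a few true labels to subtract its bias.

Ao et al. (2026) built this correction into SVRG (Johnson and Zhang, 2013). Their main theorem gives linear convergence to a floor proportional to the conditional variance of the gradient. It assumes *calibration*: at every parameter, the auxiliary gradient equals the conditional expectation of the true gradient. Under calibration, however, the auxiliary risk and the true risk have the same minimizer. There is then no bias to correct, and labels could be dispensed with.

What can be achieved when the predictions are biased? The difficulty is that the corrected loss is a difference of convex functions. Its gradient noise is no longer controlled by the excess risk, and the usual step sizes can cause divergence. Our contributions are:

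1. **Convergence without calibration or a floor.** We multiply the correction by $1-\rho$, with $\rho$ proportional to the step size. This restores the rate $e^{-cn/\kappa}$ for every smooth convex auxiliary loss. The guarantee concerns population risk with finite $n$ and $N$, and it uses at most $n+N$ gradient evaluations (Theorem 5.1).

2. **A matching lower bound.** Damping adds an error $\kappa^2b^2/(\gamma n^2)$. We prove that no estimator can avoid it, except by accepting the error of ignoring the predictions. This holds with unlimited unlabeled data and computation (Theorem 5.2 and Corollary 5.3).

3. **General convex objectives.** We give matching bounds without strong convexity (Theorem 5.8).

**Table 1.** Excess risk with $n$ labels and unlimited predictions, omitting constants.

| Method | Auxiliary loss | Bound |
|---|---|---|
| SGD on labels | unused | $\Delta e^{-cn/\kappa}+\frac{\sigma^2+\tau^2}{\gamma n}$ |
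| PPI-SVRG, $s$ epochs | calibrated | $\alpha^s\Delta+\frac{\beta}{1-\alpha}\sigma^2$ |
| SGD with unbiased PPI gradients | smooth | $\Delta e^{-cn/\kappa^2}+\frac{\sigma^2}{\gamma n}$ |
| **This paper (optimal)** | smooth, convex | $\Delta e^{-cn/\kappa}+\frac{\sigma^2}{\gamma n}+\min\big(\frac{\tau^2}{\gamma n},\frac{\kappa^2b^2}{\gamma n^2}\big)$ |

## 2 Related Work

**Prediction-powered training.** Ao et al. (2026) is the closest work. Shoham et al. (2025) and Sfyraki and Wang (2026) tune the weight of an unbiased correction online, following PPI++ (Angelopoulos et al., 2023b). Down-weighting the correction is an existing idea. Zhu et al. (2023) use it as an empirical curriculum to stabilize training. Frankel et al. (2026) tune it to minimize the mean squared error of the gradient and bound nonconvex stationarity. We identify a schedule for this weight that is minimax optimal for convex losses.

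**State-dependent noise and proxies.** Jiang and Pananjady (2026) obtain instance-optimal rates when the gradient noise is $\zeta$-Lipschitz in mean square. They need roughly $\zeta^2/\gamma^2$ samples, which for unbiased PPI gradients can be $\kappa^2$. Their leading term is finer than ours, but this route leaves the range $\kappa\ll n\ll\kappa^2$ uncovered. Woodworth et al. (2023) and Chayti and Karimireddy (2022) speed up optimization with a proxy whose Hessian is close to that of the target. We require no such closeness.

**Techniques.** Our gradient is a damped form of the augmented inverse-probability estimator of Robins et al. (1994). Measuring noise at the optimum (Needell et al., 2014) and restarting with doubling epochs (Ghadimi and Lan, 2013; Allen-Zhu and Yuan, 2016) are standard. So are our analysis of undamped steps and our two-point lower bounds. The main lower bound uses hypercube packings (Agarwal et al., 2012), convex functions built from a code (Feldman, 2016), and smooth interpolation by conjugation (Taylor et al., 2017). Its new ingredient is an auxiliary loss that reads the labels off the parameter.

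## 3 Problem Formulation

Let $W=(X,F)$ consist of an input and a prediction, and let $Z=(W,Y)\sim P$. We observe $n\ge1$ copies of $Z$ and $N\ge n$ copies of $W$, all independent. For $\theta\in\mathbb R^k$ we have a loss $\ell_\theta(Z)$ and an auxiliary loss $g_\theta(W)$, with finite means $L(\theta)$ and $G(\theta)$. Let $\theta_\star$ minimize $L$, and write

$$\mathcal E(\theta)=L(\theta)-L(\theta_\star),\qquad r_\theta=\nabla\ell_\theta-\nabla g_\theta .$$

**Assumption 3.1 (Smoothness and moments).** Each $\ell_\theta(z)$ and $g_\theta(w)$ is convex in $\theta$ with $\lambda$-Lipschitz gradient. For some $b\le\sigma$ and $0\le\delta\le\lambda$,

$$\mathbb E\|\nabla g_{\theta_\star}\|^2\le\tau^2,\qquad \|\nabla G(\theta_\star)\|\le b,\qquad \mathbb E\|r_\theta\|^2\le(\sigma+\delta\|\theta-\theta_\star\|)^2\quad\text{for all }\theta .$$

The difference of two convex $\lambda$-smooth functions is $\lambda$-smooth, and $\nabla G(\theta_\star)=-\mathbb E r_{\theta_\star}$. Hence $\delta=\lambda$ and $b=\sigma$ are always valid once $\mathbb E\|r_{\theta_\star}\|^2\le\sigma^2$. Smaller values record better predictions.

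**Assumption 3.2 (Strong convexity).** $L$ is $\gamma$-strongly convex, and the starting point satisfies $\mathcal E(\tilde\theta_0)\le\Delta$.

Put $\kappa=\lambda/\gamma$ and $\chi=\delta^2/\gamma^2\le\kappa^2$. The letters $c,C$ denote positive universal constants, and $e^{-1/0}=0$. The minimax risk is

$$\mathfrak M=\sup_{k,\ell,g,\tilde\theta_0}\ \inf_{\hat\theta}\ \sup_P\ \mathbb E\,\mathcal E(\hat\theta),$$

where $P$ ranges over the laws satisfying both assumptions. The estimator may be randomized, and it knows $\ell$, $g$ and all the parameters.

Calibration means that $\nabla g_\theta=\mathbb E[\nabla\ell_\theta\mid W]$ for all $\theta$. It allows $b=0$ and $\sigma^2=\mathbb E\operatorname{Var}(\nabla\ell_{\theta_\star}\mid W)$.

## 4 Algorithms

### 4.1 Damping the Correction

Fix $p\in(0,1]$. Each step reads a fresh bit $B_t\sim\mathrm{Bernoulli}(p)$. It takes the next labeled sample if $B_t=1$ and the next unlabeled sample otherwise, and then updates

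$$\theta_{t+1}=\theta_t-\eta v_t,\qquad v_t=\nabla g_{\theta_t}(W_t)+(1-\rho)\frac{B_t}{p}\,r_{\theta_t}(Z_t).\tag{1}$$

The step is *damped* if $\rho=96\lambda\eta/p$ and *undamped* if $\rho=0$.

An *epoch* of length $m$ starts at the output of the previous epoch. It makes $m$ steps with $\eta=16/(\gamma m)$ and outputs $\frac1m\sum_{t=0}^{m-1}\theta_t$.

A *phase* with budget $T$ first runs $\lfloor T/(2m_0)\rfloor$ epochs of length $m_0$. It then runs epochs of lengths $2m_0,4m_0,\dots$ as long as these total at most $T/2$. A phase with no epochs returns its input. The base length is

$$m_0=\lceil 4608\kappa/p\rceil\ \ \text{(damped)},\qquad m_0=\lceil 32\kappa+64\chi/p\rceil\ \ \text{(undamped)}.$$

> **Algorithm 1: Damped PPI (Strongly Convex)**
>
> **Input:** $\tilde\theta_0$, $\lambda$, $\gamma$, and $\delta$ (by default $\delta=\lambda$).
>
> 1. Set $p=n/(2N)$. Draw $N$ independent $\mathrm{Bernoulli}(p)$ bits, redrawing the sequence until its sum is at most $n$.
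> 2. If $\chi>\kappa$, run a damped phase with budget $N/2$.
> 3. Continue with an undamped phase with budget $N/2$, and return its output $\hat\theta$.

The algorithm evaluates at most $n$ gradients of $\ell$ and $N$ gradients of $g$. It does not use $\sigma,\tau,b$ or $\Delta$.

**Intuition: Why does damping help?** The mean of $v_t$ is $(1-\rho)\nabla L+\rho\nabla G$. Part of the noise in $v_t$ grows with the curvature of $G$, and descent on $L$ cannot compensate for it. The small drift along $-\nabla G$ can. The price is a gradient bias $\rho b$ at the optimum, where $\rho$ ends at order $\kappa/n$.

If $\nabla G$ can be computed exactly, we may take $p=1$ and center the gradient at the epoch's starting point $\tilde\theta$:

$$v_t=(1-\rho)\nabla\ell_{\theta_t}(Z_t)+\rho\nabla g_{\theta_t}(W_t)-\nabla g_{\tilde\theta}(W_t)+\nabla G(\tilde\theta).\tag{2}$$

For $\rho=0$ this is the PPI-SVRG direction.

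### 4.2 General Convex Objectives

Suppose instead that $\|\tilde\theta_0-\theta_\star\|\le D$.

> **Algorithm 2: Damped PPI (General Convex)**
>
> Draw the bits as in Algorithm 1. Make $N$ steps (1) with constant $\eta$, projecting onto the ball of radius $D$ about $\tilde\theta_0$. Return $\frac1N\sum_{t=0}^{N-1}\theta_t$.

There are three modes: undamped, damped, and damped with $g$ replaced by $0$. Appendix D chooses the mode and $\eta$ from the parameters.

## 5 Theoretical Analysis

### 5.1 Convergence under Strong Convexity

**Theorem 5.1 (Upper bound).** *Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat\theta)\le C\Big[\underbrace{\Delta e^{-cn/\min(\kappa,\chi)}+\Delta e^{-cN/\kappa}}_{\text{optimization}}+\underbrace{\frac{\sigma^2}{\gamma n}+\frac{\tau^2}{\gamma N}}_{\text{variance}}+\underbrace{\frac{\kappa^2b^2}{\gamma n^2}\,e^{-cn/\chi}\,\mathbf 1\{\chi>\kappa\}}_{\text{miscalibration}}\Big].$$

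*If the damped phase is run with $g$ replaced by $0$, the same bound holds with $\tau^2/n$ in place of $\kappa^2b^2/n^2$.*

Denote the smaller of these two costs by

$$\Gamma=\min\Big\{\frac{\tau^2}{\gamma n},\frac{\kappa^2b^2}{\gamma n^2}\Big\}.$$

**Theorem 5.2 (Lower bound).** *If $2\gamma\le\delta\le\lambda$, then, already for labels in $\{-1,+1\}$,*

$$\mathfrak M\ge c\min\Big\{\Delta,\ \Delta e^{-2n/\min(\kappa,\chi)}+\Delta e^{-4N/\kappa}+\frac{\sigma^2}{\gamma n}+\frac{\tau^2}{\gamma N}+\Gamma\,\mathbf 1\{n\le2^{-16}\chi\}\Big\}.$$

When no similarity between $\ell$ and $g$ is assumed, the bounds agree at every sample size.

**Corollary 5.3 (Minimax rate).** *Let $\delta=\lambda\ge2\gamma$, and define*

$$\mathcal R(a)=\min\Big\{\Delta,\ \Delta e^{-an/\kappa}+\frac{\sigma^2}{\gamma n}+\frac{\tau^2}{\gamma N}+\Gamma\Big\}.$$

*Then $c\,\mathcal R(2)\le\mathfrak M\le C\,\mathcal R(c)$ for all $N\ge n\ge1$.*

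*Proof.* For the upper bound, use whichever has the smallest guarantee among $\tilde\theta_0$ and the two variants in Theorem 5.1. For the lower bound, use Theorem 5.2. If $n>2^{-16}\kappa^2$, then $b\le\sigma$ gives $\Gamma\le2^{16}\sigma^2/(\gamma n)$, so the indicator can be dropped. ∎

With enough unlabeled data, the number of labels needed for accuracy $\varepsilon\le c\Delta$ is therefore

$$\Theta\Big(\kappa\log\frac\Delta\varepsilon+\frac{\sigma^2}{\gamma\varepsilon}+\min\Big\{\frac{\tau^2}{\gamma\varepsilon},\frac{\kappa b}{\sqrt{\gamma\varepsilon}}\Big\}\Big).$$

For example, take $b=\sigma$, large $\tau$, and $\varepsilon=\sigma^2/(\gamma\kappa)$. The variance term asks for $\kappa$ labels, while miscalibration requires order $\kappa^{3/2}$.

The next two results use the oracle of PPI-SVRG, which supplies one exact value of $\nabla G$ per epoch. Let

$$H(\theta)=G(\theta)-G(\theta_\star)-\langle\nabla G(\theta_\star),\theta-\theta_\star\rangle .$$

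Then $H\le\kappa\mathcal E$ always, and $H=\mathcal E$ under calibration.

**Proposition 5.4 (Exact snapshots).** *Under Assumptions 3.1 and 3.2, one damped phase with $p=1$, budget $n$ and direction (2) satisfies*

$$\mathbb E\,\mathcal E(\hat\theta)\le C\Big[(\Delta+H(\tilde\theta_0))e^{-cn/\kappa}+\frac{\sigma^2}{\gamma n}+\frac{\kappa^2b^2}{\gamma n^2}\Big].$$

**Proposition 5.5 (Unbiased corrections are slower).** *For $\kappa\ge3$ there is a one-dimensional quadratic instance with $\sigma=b=0$ on which the following hold.*

1. *PPI-SVRG with epoch length $m\ge2$ diverges in mean square whenever $\eta>8/(\kappa\lambda)$.*
2. *For every $\eta$ and $m$, its expected excess risk after $n=sm$ steps is at least $(1-8/\kappa^2)^n\mathcal E(\tilde\theta_0)$.*
3. *The same lower bound holds for the $n$-th iterate of SGD with direction $\nabla\ell_\theta-w_t(\nabla g_\theta-\nabla G(\theta))$, for all deterministic step sizes and weights $w_t$.*

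On this instance, Proposition 5.4 gives $C\kappa e^{-cn/\kappa}\mathcal E(\tilde\theta_0)$.

**Remark 5.6 (Comparison with PPI-SVRG).** After $s$ epochs of length $m$, the main theorem of Ao et al. (2026) bounds the error by

$$\alpha^s\Delta+\beta\frac{1-\alpha^s}{1-\alpha}\sigma^2,\qquad \alpha=\frac{1}{\gamma\eta(1-2\lambda\eta)m}+\frac{2\lambda\eta}{1-2\lambda\eta},\quad\beta=\frac{\eta}{1-2\lambda\eta}.$$

It is stated for the empirical loss. Its proof uses convexity of each loss, and it takes both calibration and the snapshot mean under the law of the inner samples. We therefore read it as a statement about a single law $P$, possibly empirical, with $n=sm$ draws.

Since $\alpha\ge\sqrt{8\kappa/m}$, and since $\alpha<1$ forces $\beta>1/(\gamma m)$, that bound is at least $\Delta e^{-n/(16\kappa)}+s\sigma^2/(\gamma n)$. Under calibration, Proposition 5.4 keeps the exponent up to a constant and removes the factor $s$, which is the floor.

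**Remark 5.7 (Predictions can improve the rate).** If $\delta^2\le\lambda\gamma$, the exponent in $n$ is $n/\chi$ and the miscalibration term is absent. For a canonical generalized linear model with $F$ substituted for $Y$, the residual is $r_\theta=(F-Y)X$, so $\delta=0$. Theorem 5.1 then gives $C[\Delta e^{-cN/\kappa}+\sigma^2/(\gamma n)+\tau^2/(\gamma N)]$ for every $n\ge1$.

*Proof sketch.* For the upper bound, cocoercivity bounds the noise by the monotonicity gaps of $L$ and $G$. The second gap enters with weight of order $\lambda\eta^2/p$, and the drift removes it with weight $2\eta\rho$.

For the lower bound, the optimum is a codeword and each label reveals one coordinate. The auxiliary loss reproduces the true gradient at *every* codeword, up to a shift of size at most $b$. It thus appears equally accurate under all hypotheses and cannot distinguish them. The shift makes room for $g$ to be convex and smooth. Appendices A–C give the full proofs.

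### 5.2 Convergence under General Convexity

Let $\mathfrak M_0$ be the minimax risk when Assumption 3.2 is replaced by $\|\tilde\theta_0-\theta_\star\|\le D$.

**Theorem 5.8 (General convex rate).** *Define*

$$\Psi=\frac{\lambda D^2}{N}+\frac{\tau D}{\sqrt N}+\frac{\sigma D}{\sqrt n}+\min\Big\{\frac{\delta D^2}{\sqrt n},\ \frac{\lambda D^2}{n}+\frac{D\min(\tau,\sqrt{\lambda bD})}{\sqrt n}\Big\}.$$

*Algorithm 2 satisfies $\mathbb E\,\mathcal E(\hat\theta)\le C\Psi$, and $\mathfrak M_0\ge c\min\{\delta D^2,\Psi\}$.*

The bounds match whenever $\Psi\le\delta D^2$. Since $\mathcal E(\tilde\theta_0)\le\lambda D^2/2$, for $\delta=\lambda$ we obtain $\mathfrak M_0\asymp\min\{\lambda D^2,\Psi\}$ at every sample size. By comparison, the bound stated for PPI-SVRG++ by Ao et al. (2026) uses the largest residual variance over all $\theta$ and has an additive bias term.

## 6 Conclusion

We determined the minimax rate of smooth convex optimization with a miscalibrated convex auxiliary loss. Under strong convexity, bias in the predictions costs $\Gamma$, and this cost is unavoidable.

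The results have four limitations.

- The refinement in $\delta$ leaves one gap under strong convexity. For $\chi>\kappa$ and $n>2^{-16}\chi$, the last term of Theorem 5.1 is at most $C(\lambda/\delta)^2e^{-cn/\chi}\sigma^2/(\gamma n)$. Our bounds may therefore differ when $\chi\lesssim n\lesssim\chi\log(\lambda/\delta)$. Corollary 5.3 and Theorem 5.8 are unaffected.
- Choosing between the variants of each algorithm uses the class parameters.
- The hard instance has dimension $16n$ and a specially built auxiliary loss, so better rates may hold in low dimension.
- The constants are not optimized, and we report no experiments.

## Appendix A. Proof of Theorem 5.1 and Proposition 5.4

**1. Preliminaries.** A convex function $f$ with $\lambda$-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\|\nabla f(x)-\nabla f(y)\|^2\le\lambda\langle\nabla f(x)-\nabla f(y),x-y\rangle,\tag{3}$$

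$$\|\nabla f(x)-\nabla f(y)\|^2\le2\lambda\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).\tag{4}$$

We analyze an ideal run with independent bits and an unlimited supply of labels. In that run the pairs $(B_t,Z_t)$ can be taken i.i.d., with $B_t$ independent of $Z_t$. The actual run is the ideal run conditioned on $\sum_tB_t\le n$. This event has probability at least $1/2$ by Markov's inequality. Since $\mathcal E\ge0$, conditioning at most doubles the expected excess risk.

**2. One step.** Condition on the current iterate $\theta$, and set

$$z=\theta-\theta_\star,\quad a=\langle\nabla L(\theta),z\rangle,\quad a'=\langle\nabla G(\theta)-\nabla G(\theta_\star),z\rangle,\quad V=\tau^2+\sigma^2/p .$$

Convexity gives $a\ge\mathcal E(\theta)\ge0$ and $a'\ge H(\theta)\ge0$.

**Lemma A.1.** *Under Assumption 3.1, a damped step with $\eta\le p/(288\lambda)$ satisfies*

$$\mathbb E\|z-\eta v\|^2\le\|z\|^2-\eta(a+\rho a')+2\eta\rho b\|z\|+6\eta^2V.\tag{5}$$

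*An undamped step with $\eta\le1/(2\lambda)$ satisfies*

$$\mathbb E\|z-\eta v\|^2\le\|z\|^2-\eta a+\frac{2\eta^2\delta^2}{p}\|z\|^2+6\eta^2V.\tag{6}$$

*Proof.* By (3),

$$\mathbb E\|\nabla\ell_\theta-\nabla\ell_{\theta_\star}\|^2\le\lambda a,\qquad\mathbb E\|\nabla g_\theta-\nabla g_{\theta_\star}\|^2\le\lambda a'.$$

For a damped step we have $\rho\le1/3$ and

$$\langle\mathbb Ev,z\rangle\ge(1-\rho)a+\rho a'-\rho b\|z\|.$$

Writing $r_\theta$ as $r_{\theta_\star}$ plus the two gradient differences,

$$\begin{aligned}\mathbb E\|v\|^2&\le2\mathbb E\|\nabla g_\theta\|^2+\tfrac2p\mathbb E\|r_\theta\|^2\\&\le4(\lambda a'+\tau^2)+\tfrac6p(\lambda a+\lambda a'+\sigma^2)\le\tfrac{10\lambda}{p}(a+a')+6V .\end{aligned}$$

Expand $\|z-\eta v\|^2$ and use $10\lambda\eta/p\le\rho$. The coefficient of $a$ is at most $-\eta(2-3\rho)\le-\eta$. The coefficient of $a'$ is at most $-\eta\rho$. This proves (5).

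For an undamped step, $\mathbb Ev=\nabla L(\theta)$ and

$$\begin{aligned}\mathbb E\|v\|^2&=\mathbb E\|\nabla\ell_\theta\|^2+\tfrac{1-p}{p}\mathbb E\|r_\theta\|^2\\&\le2\lambda a+2(\sigma+\tau)^2+\tfrac2p(\sigma^2+\delta^2\|z\|^2)\le2\lambda a+6V+\tfrac{2\delta^2}{p}\|z\|^2 .\end{aligned}$$

Since $2\lambda\eta\le1$, (6) follows. ∎

**3. One epoch.** For $m\ge m_0$, the step size $\eta=16/(\gamma m)$ meets the conditions of Lemma A.1. Strong convexity gives $a\ge\mathcal E(\theta)+\frac\gamma2\|z\|^2$. In (5), use $2\rho b\|z\|\le\frac\gamma2\|z\|^2+2\rho^2b^2/\gamma$. In (6), use $2\eta\delta^2/p\le\gamma/2$, which follows from $m\ge64\chi/p$. Both cases give

$$\mathbb E\|z-\eta v\|^2\le\|z\|^2-\eta(\mathcal E+\rho H)(\theta)+6\eta^2V+2\eta\rho^2b^2/\gamma .$$

Sum over an epoch with input $\tilde\theta$ and output $\bar\theta$, divide by $\eta m=16/\gamma$, and apply Jensen's inequality. Since $\gamma\|\tilde\theta-\theta_\star\|^2\le2\mathcal E(\tilde\theta)$,

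$$\mathbb E\big[(\mathcal E+\rho H)(\bar\theta)\mid\tilde\theta\big]\le\tfrac18\mathcal E(\tilde\theta)+\phi(m),\qquad\phi(m)=6\eta V+\frac{2\rho^2b^2}{\gamma}.\tag{7}$$

Here $6\eta V=96V/(\gamma m)$, and $\rho$ is either $0$ or $1536\kappa/(pm)$. Thus $\phi$ is nonincreasing and $\phi(m/2)\le4\phi(m)$.

**4. One phase.** Let $m_j$ be the length of epoch $j\ge1$, and let $e_j$ be the expected excess risk after it. By (7), $e_j\le e_{j-1}/8+\phi(m_j)$. Lengths at most double, so induction gives

$$e_j\le8^{-j}e_0+2\phi(m_j).$$

Suppose $T\ge2m_0$, and let the last epoch have length $2^Jm_0$. The stopping rule gives $(2^{J+2}-2)m_0>T/2$, so this length exceeds $T/8$. There are at least $\lfloor T/(2m_0)\rfloor$ epochs, and $8^{-\lfloor x\rfloor}\le8e^{-2x}$. Therefore

$$e_{\mathrm{out}}\le8e^{-T/m_0}e_0+2\phi(T/8).\tag{8}$$

If $T<2m_0$, no epoch is run, and (8) holds because $8e^{-2}>1$.

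**5. Both phases.** Take $T=N/2$ and $pN=n/2$, and put $U=\sigma^2/(\gamma n)+\tau^2/(\gamma N)$. Then (8) gives

$$\begin{aligned}\text{damped:}\quad&e_{\mathrm{out}}\le8e^{-cn/\kappa}e_0+CU+C\kappa^2b^2/(\gamma n^2),\\ \text{undamped:}\quad&e_{\mathrm{out}}\le8e^{-c\min(N/\kappa,\,n/\chi)}e_0+CU.\end{aligned}$$

If $\chi\le\kappa$, the second line proves the theorem. If $\chi>\kappa$, the minimum equals $n/\chi$, and we substitute the first line into the second.

Replacing $g$ by $0$ in the damped phase replaces $(\sigma,\tau,b)$ by $(\sigma+\tau,0,0)$. The analysis of that phase does not involve $\delta$. Its bound becomes $8e^{-cn/\kappa}e_0+C(\sigma+\tau)^2/(\gamma n)$, which proves the variant. ∎

**6. Proof of Proposition 5.4.** Condition on the snapshot $\tilde\theta$. Subtract the linear function $\langle\nabla g_{\tilde\theta}(W)-\nabla G(\tilde\theta),\theta\rangle$ from both $\ell_\theta$ and $g_\theta$. This preserves convexity, smoothness, $L$, $G$ and $r_\theta$, and it turns (1) with $p=1$ into (2). By (4), the new auxiliary gradient at $\theta_\star$ has second moment

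$$\|\nabla G(\theta_\star)\|^2+\operatorname{Var}(\nabla g_{\theta_\star}-\nabla g_{\tilde\theta})\le\sigma^2+2\lambda H(\tilde\theta).$$

As $\rho=96\lambda\eta$, we may take $6\eta V=12\eta\sigma^2+\frac\rho8H(\tilde\theta)$ in (7). This gives

$$\mathbb E\big[(\mathcal E+\rho H)(\bar\theta)\mid\tilde\theta\big]\le\tfrac18(\mathcal E+\rho H)(\tilde\theta)+12\eta\sigma^2+2\rho^2b^2/\gamma .$$

The weight $\rho\le1/3$ never increases between epochs, and $H\ge0$. Step 4 therefore applies to $\mathcal E+\rho H$, with $T=n$ and $e_0\le\Delta+H(\tilde\theta_0)$. ∎

## Appendix B. Proof of Theorem 5.2

It suffices to prove $\mathfrak M\ge c\min(\Delta,t)$ for each of the five terms $t$. All instances have $\tilde\theta_0=0$.

### B.1 The miscalibration term

Assume $n\le2^{-16}\chi$. If $n<\kappa$, the first bound of Section B.2 already gives $\mathfrak M\ge e^{-2}\Delta$. So assume $n\ge\kappa$, and set

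$$d=16n,\qquad\mu=\frac{32\gamma d}{\kappa},\qquad R=\min\Big\{\sqrt{\frac{2\Delta}{\gamma}},\ \frac{\tau}{\gamma\sqrt{2d}},\ \frac b\mu\Big\},\qquad M=\gamma\sqrt d\,R .$$

We may assume $R>0$. The restrictions on $n$ give

$$\gamma\sqrt d\le\frac{\delta}{64}\le\frac{\lambda}{64},\qquad32\gamma\le\mu\le\gamma\sqrt d\le\frac\lambda2,\qquad\frac{2M^2}{\lambda}=\frac{\mu R^2}{16}.\tag{9}$$

**1. The code and the loss.** Let $\mathcal C\subset\{\pm1\}^d$ be a maximal set with pairwise Hamming distances at least $d/4$. The balls of radius $d/4$ about its points cover the cube. Each ball has uniform measure at most $e^{-d/8}$ by Hoeffding's inequality. Hence $|\mathcal C|\ge e^{2n}\ge2^{n+1}$.

For $\omega\in\mathcal C$, put $u_\omega=R\omega/\sqrt d$. These points have norm $R$ and pairwise distances at least $R$.

Under $P_\omega$, let $X$ be uniform on $\{1,\dots,d\}$, let $F$ be constant, and let $Y=\omega_X$. Take

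$$\ell_\theta(x,y)=\tfrac\gamma2\|\theta\|^2-My\,\theta_x .$$

Then $\theta_\star=u_\omega$ and $\mathcal E(\theta)=\frac\gamma2\|\theta-u_\omega\|^2$. So Assumption 3.2 holds.

**2. The auxiliary loss.** Let $\mathbf e_x$ be the $x$-th coordinate vector, and define

$$q_{\omega,x}=\mu u_\omega-M\omega_x\mathbf e_x,\qquad Q_x=\operatorname{conv}\{q_{\omega,x}:\omega\in\mathcal C\},$$

$$g_\theta(x)=\max_{q\in Q_x}\Big\{\langle q,\theta\rangle-\frac{\|q\|^2}{2\lambda}\Big\}.$$

This function is convex and does not depend on the true codeword. Its gradient is the unique maximizer, which is the Euclidean projection of $\lambda\theta$ onto $Q_x$. The gradient is therefore $\lambda$-Lipschitz. All the points $q_{\omega,x}$ have the same norm:

$$\|q_{\omega,x}\|^2=\mu^2R^2-2\mu MR/\sqrt d+M^2\le2M^2 .\tag{10}$$

In particular, $Q_x$ has diameter at most $3M$.

**Lemma B.1.** *If $\|z\|\le R/16$ and $|z_x|\le R/\sqrt d$, then $\nabla g_{u_\omega+z}(x)=q_{\omega,x}$.*

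*Proof.* Fix $\omega'\ne\omega$ in $\mathcal C$. Put $w=q_{\omega',x}-q_{\omega,x}$ and $h=\|u_{\omega'}-u_\omega\|\ge R$. By the variational characterization of projection, it suffices to show

$$\langle u_\omega+z-q_{\omega,x}/\lambda,\,w\rangle\le0.$$

Equality of the norms in (10) gives $-\langle q_{\omega,x},w\rangle=\|w\|^2/2$. Also,

$$\|w\|^2=\mu^2h^2+\big(M^2-2\mu MR/\sqrt d\big)(\omega'_x-\omega_x)^2\le\mu^2h^2+4M^2 .$$

Using (9) and $MR/\sqrt d=\gamma R^2\le\mu h^2/32$, we obtain

$$\begin{aligned}\langle u_\omega,w\rangle&\le-\tfrac12\mu h^2+2\gamma R^2\le-\tfrac7{16}\mu h^2,\\ \|w\|^2/(2\lambda)&\le\tfrac14\mu h^2+2M^2/\lambda\le\tfrac5{16}\mu h^2,\\ \langle z,w\rangle&\le\mu h\|z\|+2M|z_x|\le\tfrac2{16}\mu h^2 .\end{aligned}$$

The right-hand sides sum to zero. ∎

**3. Verifying Assumption 3.1.** Lemma B.1 with $z=0$ gives $\nabla g_{\theta_\star}(x)=q_{\omega,x}$. Hence $r_{\theta_\star}=(\gamma-\mu)u_\omega$ almost surely. Together with (10), this gives

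$$\|r_{\theta_\star}\|=\|\nabla G(\theta_\star)\|\le\mu R\le b\le\sigma,\qquad\mathbb E\|\nabla g_{\theta_\star}\|^2\le2M^2\le\tau^2 .$$

For any $z$, at most a fraction $\|z\|^2/R^2$ of the coordinates satisfy $|z_x|>R/\sqrt d$. By Lemma B.1,

$$\mathbb P\big(\nabla g_{\theta_\star+z}(X)\ne\nabla g_{\theta_\star}(X)\big)\le256\|z\|^2/R^2,$$

the case $\|z\|>R/16$ being trivial. Both gradients lie in $Q_X$, so

$$\big(\mathbb E\|\nabla g_{\theta_\star+z}-\nabla g_{\theta_\star}\|^2\big)^{1/2}\le3M\cdot\frac{16\|z\|}{R}=48\gamma\sqrt d\,\|z\| .$$

Finally, $\nabla\ell_{\theta_\star+z}-\nabla\ell_{\theta_\star}=\gamma z$. The triangle inequality and (9) yield

$$(\mathbb E\|r_{\theta_\star+z}\|^2)^{1/2}\le\sigma+49\gamma\sqrt d\,\|z\|\le\sigma+\delta\|z\| .$$

**4. Counting.** Condition on all $n+N$ inputs and on the estimator's internal randomness. Their law does not depend on $\omega$. The output is now a function of $n$ binary labels, so it takes at most $2^n$ values.

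Each value is at distance less than $R/2$ from at most one $u_\omega$. Thus $\mathcal E(\hat\theta)\ge\gamma R^2/8$ for at least half of the codewords. Averaging over $\omega$ gives

$$\mathfrak M\ge\frac{\gamma R^2}{16}=\frac1{16}\min\Big\{2\Delta,\ \frac{\tau^2}{32\gamma n},\ \frac{\kappa^2b^2}{2^{18}\gamma n^2}\Big\}\ge c\min\{\Delta,\Gamma\}.$$

### B.2 The other four terms

Suppose two one-dimensional problems have excess risks $\frac\gamma2(\theta\mp R)^2$. These sum to at least $\gamma R^2$. Every estimator therefore has average risk at least

$$\tfrac12\gamma R^2(1-\mathrm{TV}),\tag{11}$$

where $\mathrm{TV}$ is the total variation distance between the two laws of the data.

**The exponential terms.** Let $K=\min(\kappa,\chi)\ge2$ and $R^2=2\Delta/\gamma$. Take $X\sim\mathrm{Bernoulli}(1/K)$ and constant $F$. Let $Y$ equal the unknown sign when $X=1$, and let $Y=1$ otherwise. Set

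$$\ell_\theta=\tfrac12\gamma KX(\theta-RY)^2,\qquad g=0.$$

The loss is $\lambda$-smooth, and $\mathbb E r_\theta^2=\gamma^2K(\theta-\theta_\star)^2\le\delta^2(\theta-\theta_\star)^2$. So both assumptions hold. With probability $(1-1/K)^n\ge e^{-2n/K}$, no labeled point has $X=1$, and on this event the two laws agree. By (11), $\mathfrak M\ge\Delta e^{-2n/K}$.

Repeat the construction with $K=\kappa$, $F=Y$ and $g=\ell$. Now $r_\theta=0$ and $\nabla g_{\theta_\star}=0$. There are at most $2N$ observations, so $\mathfrak M\ge\Delta e^{-4N/\kappa}$.

**The variance terms.** Assume $\sigma>0$. Take constant $W$, $g=0$ and $\ell_\theta=\frac\gamma2\theta^2-\sigma Y\theta$, where

$$\mathbb EY=\pm\xi,\qquad\xi^2=\min\{1/(16n),\ 2\gamma\Delta/\sigma^2\}.$$

Then $R=\sigma\xi/\gamma$. Both assumptions hold because $\gamma R^2/2\le\Delta$, $\mathbb Er_{\theta_\star}^2\le\sigma^2$ and $\gamma\le\delta$. The Kullback–Leibler divergence between the two laws of the data is

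$$n\xi\log\frac{1+\xi}{1-\xi}\le4n\xi^2\le\frac14 .$$

Pinsker's inequality gives $\mathrm{TV}\le1/2$. By (11), $\mathfrak M\ge\min\{\sigma^2/(64\gamma n),\Delta/2\}$.

Repeat this with $F=Y$, $g=\ell$, and $(\tau,2N)$ in place of $(\sigma,n)$. Then $r_\theta=0$, $\nabla G(\theta_\star)=0$ and $\mathbb E|\nabla g_{\theta_\star}|^2\le\tau^2$. We obtain $\mathfrak M\ge\min\{\tau^2/(128\gamma N),\Delta/2\}$. ∎

## Appendix C. Proof of Proposition 5.5

Let $X$ and $Y$ be independent uniform signs, let $F=Y$, and start at $\tilde\theta_0=1$. Take

$$\ell_\theta=\tfrac\gamma2\theta^2+\tfrac\lambda2Y\theta,\qquad g_\theta=\tfrac\lambda4(1+X)\theta^2+\tfrac\lambda2F\theta .$$

Both are convex and $\lambda$-smooth. Here $\theta_\star=0$, $\sigma=b=0$ and $\nabla G(\theta)=\lambda\theta/2$.

An epoch of PPI-SVRG starts at $\theta_0=\tilde\theta$ and iterates

$$\theta_{t+1}=(1-\eta\gamma)\theta_t+\tfrac12\eta\lambda X_t\tilde\theta .$$

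Thus $\mathbb E[\theta_t^2\mid\tilde\theta]=x_t\tilde\theta^2$, where $x_0=1$ and

$$x_{t+1}=(1-\eta\gamma)^2x_t+\tfrac14\eta^2\lambda^2\ge(1-4/\kappa^2)\min(x_t,1).$$

The next snapshot is uniform among $\theta_0,\dots,\theta_{m-1}$. Each epoch therefore multiplies the second moment by $\frac1m\sum_{t<m}x_t\ge(1-4/\kappa^2)^m$, which proves part 2. If $\eta>8\gamma/\lambda^2$, then $x_1>1$ and $(x_t)$ is nondecreasing. For $m\ge2$ the multiplier then exceeds one, which proves part 1.

In part 3, the direction is $\gamma\theta+\frac\lambda2(1-w_t)Y_t-\frac\lambda2w_tX_t\theta$. With $x_t=\mathbb E\theta_t^2$,

$$\begin{aligned}x_{t+1}&=(1-\eta_t\gamma)^2x_t+\tfrac14\eta_t^2\lambda^2\big((1-w_t)^2+w_t^2x_t\big)\\&\ge\big(1-2\eta_t\gamma+\tfrac18\eta_t^2\lambda^2\big)\min(x_t,1)\ge(1-8/\kappa^2)\min(x_t,1).\end{aligned}$$

Induction completes the proof. ∎

## Appendix D. Proof of Theorem 5.8

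**1. Upper bound.** Projection does not increase the distance to $\theta_\star$, and it keeps $\|z\|\le2D$. Sum Lemma A.1 over the $N$ steps of the ideal run, and use $a\ge\mathcal E(\theta)$ and $a'\ge0$. For $\eta\le\bar\eta$, this gives

$$\mathbb E\,\mathcal E(\hat\theta)\le\frac{D^2}{\eta N}+\eta A,$$

with the following values.

| Mode | $\bar\eta$ | $A$ |
|---|---|---|
| undamped | $1/(2\lambda)$ | $6V+8\delta^2D^2/p$ |
| damped | $p/(288\lambda)$ | $6V+384\lambda bD/p$ |
| damped, $g=0$ | $p/(288\lambda)$ | $6(\sigma+\tau)^2/p$ |

The choice $\eta=\min\{\bar\eta,D/\sqrt{AN}\}$ yields the bound $D^2/(\bar\eta N)+2D\sqrt{A/N}$. Substitute $pN=n/2$ and $V/N=\tau^2/N+2\sigma^2/n$, and select the mode with the smallest bound. The result is at most $C\Psi$. Conditioning on the bits costs a factor of two, as in Appendix A.

**2. Lower bound.** We may assume $\delta,D>0$. Define

$$\gamma_1=\min\Big\{\frac\lambda n,\frac\delta{\sqrt n}\Big\},\qquad\gamma_2=\frac\lambda N,\qquad\gamma_3=\frac{\sigma}{D\sqrt n},\qquad\gamma_4=\frac{\tau}{D\sqrt N},$$

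$$\gamma_5=\frac1{\sqrt n}\min\Big\{\frac{\delta}{2^8},\frac\tau D,\sqrt{\frac{\lambda b}{D}}\Big\}.$$

Set $\gamma=\min\{\delta/2,\max_i\gamma_i\}$ and $\Delta=\gamma D^2/2$. Assumption 3.2 with these values implies $\|\tilde\theta_0-\theta_\star\|\le D$, so $\mathfrak M_0\ge\mathfrak M$.

We have $\gamma\le\gamma_i$ for some $i$, and then the $i$-th term in Theorem 5.2 is at least $e^{-4}\Delta$:

- For $i=1$, we have $n\le\min(\kappa,\chi)$.
- For $i=2$, we have $N\le\kappa$.
- For $i=3,4$, the corresponding variance term is at least $\gamma D^2$.
- For $i=5$, we have $n\le2^{-16}\chi$ and $\Gamma\ge\gamma D^2$.

Hence $\mathfrak M_0\ge c\gamma D^2$. The inequality $\min(x,y+z)\le\min(x,y)+\min(x,z)$ for nonnegative numbers gives $\Psi\le CD^2\max_i\gamma_i$. Therefore $\mathfrak M_0\ge c\min\{\delta D^2,\Psi\}$. ∎
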